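# Social Learning of Nearly Optimal Regularities

Claude

*Autonomous unpublished manuscript*

## Abstract

Eilat studies a decision maker who seeks the most accurate linear regression within a budget on a subjective, additive cost of its coefficients. The search is easy for convex costs and NP-hard for costs that are nonlinear and concave or that jump at zero. He suggests that social learning may help in the hard cases. We ask how many regularities an expert must publish so that every decision maker, whatever her cost function and budget, finds among them an affordable one whose $R^2$ is within $\varepsilon$ of her optimum.

Consider $m$ standardized variables whose correlation matrix has no eigenvalue below $\kappa^{-2}$. The logarithm of the number required in the worst case is of order $\log m/\sqrt\varepsilon$ for convex costs, $\log\kappa/\sqrt\varepsilon$ for concave costs, and $\log m\log\kappa/\varepsilon$ for arbitrary non-decreasing costs. These orders hold for small $\varepsilon$, when $m$ and $\kappa$ exceed a fixed power of $1/\varepsilon$ and $\log\kappa\le m^{1/4}$. In particular, for given $\kappa$ and $\varepsilon$, a list whose length does not depend on the size of the knowledgebase serves all concave costs at once. For $\kappa=m$, and assuming that NP requires circuits of exponential size, no other form of advice improves these orders in the two hard cases.

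## 1. Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005, hereafter AGPS) explain why a person can be surprised by a regularity in data she already has: finding an accurate regression with few variables is computationally hard. Eilat asks how this explanation depends on the meaning of simplicity. He charges a regression with coefficients $b$ the cost $\sum_j\varphi(b_j)$. The search is easy when $\varphi$ is convex. It is hard when $\varphi$ is concave but not linear, and when $\varphi$ is non-decreasing and discontinuous at 0.

Eilat ends with a suggestion about social learning. A hard problem need not be solved by everyone, since a regularity found by one person can be adopted by others with similar costs. But simplicity is subjective, and each of his three classes of costs has infinite dimension. The suggestion explains little if almost every taste needs a regularity of its own.

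This paper determines how many regularities are needed. An expert knows the data but not the tastes of her audience, and she publishes a single list. Every decision maker should find on it a regularity that respects her budget exactly and whose $R^2$ is within $\varepsilon$ of the best she can afford. Once such a list is public, fact-free learning can add at most $\varepsilon$ to anyone's accuracy.

Let $m$ be the number of variables and let $\kappa$ measure their collinearity. In the range of parameters stated in the abstract, the worst-case length of the shortest list is:

(I) $m^{\Theta(1/\sqrt\varepsilon)}$ for convex costs;

(II) $\kappa^{\Theta(1/\sqrt\varepsilon)}$ for concave costs;

(III) $\kappa^{\Theta(\log m/\varepsilon)}$ for non-decreasing costs, whether or not a discontinuity at 0 is required.

The main result is (II), in which neither the number of variables nor the number of observations appears. The concave class contains subset selection, the Lasso, bridge regression with exponent below one, SCAD and MCP. At bounded collinearity, a bounded number of regressions serves all of them, at every budget and every value of their tuning parameters. The convex class, which is the easy one for an individual, needs a list that grows with $m$ even when the variables are uncorrelated. Result (III) separates Eilat's two hard classes, which NP-hardness does not distinguish.

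Work on the hard cases has mostly strengthened the hardness for a given cost (Foster, Karloff and Thaler 2015; Chen *et al.* 2017). Lists of solutions have been studied in two other settings.

The first is the regularization path, where the cost is fixed and only its weight varies. Mairal and Yu (2012) show that the exact Lasso path can be exponentially long, while the length of an approximate path grows like $1/\sqrt\varepsilon$.

The second, which is the closest to ours, is simultaneous optimization. Goel and Meyerson (2006) treat it through approximate majorization, and Goel and Estrin (2005) treat concave costs in network design. Rounding arguments of Chakrabarty and Swamy (2019) and of Gupta, Moondra and Singh (2025) give "portfolios" of size $m^{O(1/\varepsilon)}$ for ordered and symmetric norms. A polynomial bound in (I) essentially follows from their work, so our contribution there is the order of the exponent. We know of no counterpart to (II) or (III). The omnipredictors of Gopalan *et al.* (2022) address a related question, in which the loss function is unknown.

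Section 2 sets up the problem, Section 3 states the results and Section 4 discusses them. The proofs are in Appendix A, and Appendix B collects the classical comparisons of vectors that they use.

## 2. Framework

A *database* consists of a variable $Y\in\mathbb R^n$ and a knowledgebase $\Pi=(X_1,\dots,X_m)$, where $m\ge2$. All variables are *standardized*: they have mean 0 and Euclidean length 1. A regularity is a vector $b\in\mathbb R^m$, and its accuracy is
$$R^2(b)=1-\|Y-\Pi b\|^2 .$$
We call the numbers $|b_j|$ the *magnitudes* of $b$, and $\|b\|$ its *length*.

The *collinearity* of the database is the reciprocal of $\min_{\|b\|=1}\|\Pi b\|$. It equals 1 for uncorrelated variables. If it is at most $\kappa$, then every regularity with non-negative accuracy has length at most $2\kappa$.

A decision maker (DM) has the cost $\Theta_\varphi(b)=\sum_j\varphi(b_j)$, where $\varphi$ is symmetric around 0, non-decreasing on $[0,\infty)$, and $\varphi(0)=0$. We consider three classes:

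- $\mathcal F_{\rm cvx}$, the functions that are convex on $[0,\infty)$;
- $\mathcal F_{\rm ccv}$, the functions that are concave on $[0,\infty)$, possibly with a jump at 0;
- $\mathcal F_{\rm all}$, all of the functions.

Each class is unchanged by a rescaling of the argument. In constructing examples it therefore suffices that the columns of $\Pi$ have equal lengths. The individual faces Eilat's problem.

**Problem 1 (Const-Opt):** *Given $Y,\Pi,\varphi$ and $C\ge0$, maximize $R^2(b)$ subject to $\Theta_\varphi(b)\le C$.*

A regularity is *$\varepsilon$-optimal* if it satisfies the constraint and its accuracy is within $\varepsilon$ of the supremum. The expert faces a different problem.

**Problem 2 (Sufficient List):** *Given $Y,\Pi$, a class $\mathcal F$ and $\varepsilon>0$, find a shortest list that contains an $\varepsilon$-optimal regularity for every $\varphi\in\mathcal F$ and every $C\ge0$.*

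Let $L_{\mathcal F}(m,\kappa,\varepsilon)$ be the largest length of a shortest list, over databases with $m$ variables and collinearity at most $\kappa$.

Our upper bounds give more than Problem 2 requires. Say that $c$ *$\varepsilon$-replaces* $b$ for $\mathcal F$ if
$$R^2(c)\ge R^2(b)-\varepsilon\qquad\text{and}\qquad\Theta_\varphi(c)\le\Theta_\varphi(b)\ \text{ for every }\varphi\in\mathcal F .$$
All DMs in the class then agree that $c$ is at least as simple as $b$. This notion also covers the DM of AGPS, who maximizes a utility of accuracy and cost.

Logarithms are to base 2 unless written $\ln$. Implicit constants are absolute, except in Corollary 7.

## 3. Results

We begin with concave costs.

**Theorem 1:** *For every database, every $B\ge1$ and every $\varepsilon\in(0,\frac12]$, there is a list of at most*
$$(B/\varepsilon)^{O(1/\sqrt\varepsilon)}$$
*regularities such that every regularity of length at most $B$ is $\varepsilon$-replaced for $\mathcal F_{\rm ccv}$ by an entry of the list.*

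The theorem assumes nothing about correlations, and it allows more variables than observations. The regularities being replaced need not be sparse. An entry need not resemble the regularity it replaces, and it may use entirely different variables.

The proof first merges small coefficients. This never raises a concave cost, and it can be done with little loss of accuracy until the smallest magnitude accounts for a fixed amount of squared length. The relevant magnitudes then lie in a range whose ratio is polynomial in $B/\varepsilon$. It remains to count the shapes that their distribution can take.

For the other two classes we have the following bounds.

**Proposition 2:** *The statement of Theorem 1 holds for $\mathcal F_{\rm all}$ with a list of at most $(B/\varepsilon)^{O(\log m/\varepsilon)}$ regularities.*

**Proposition 3:** *For every database and every $\varepsilon\in(0,\frac12]$, there is a list of at most $(m/\varepsilon)^{O(1/\sqrt\varepsilon)}$ regularities such that every regularity, of any length, is $\varepsilon$-replaced for $\mathcal F_{\rm cvx}$ by an entry of the list.*

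All three exponents have the right order.

**Theorem 4:** *There is a constant $c_0$ with the following property. If $\varepsilon\le1/c_0$, $\min(m,\kappa)\ge\varepsilon^{-c_0}$ and $\log\kappa\le m^{1/4}$, then*
$$\log L_{\rm cvx}=\Theta\Big(\frac{\log m}{\sqrt\varepsilon}\Big),\qquad
\log L_{\rm ccv}=\Theta\Big(\frac{\log\kappa}{\sqrt\varepsilon}\Big),\qquad
\log L_{\rm all}=\Theta\Big(\frac{\log m\,\log\kappa}{\varepsilon}\Big).$$
*The first lower bound holds for uncorrelated variables. The other two are attained with costs that are discontinuous at 0.*

Theorem 4 uses no assumption from complexity theory.

One might suspect that the list in Theorem 1 is short only because bounded collinearity and a tolerance in accuracy make the individual's problem easy. The next observation, a routine reduction, rules this out.

**Proposition 5:** *There is an $\varepsilon>0$ such that finding an $\varepsilon$-optimal regularity is NP-hard for the cost of AGPS (the number of non-zero coefficients), even when the collinearity is at most $5/4$.*

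Finally, an expert could publish hints or an entire program, and leave some computation to the DM. Define a *guide* for a database, a class and a tolerance $\varepsilon$ to be a Boolean circuit of the following kind. It receives a budget and a piecewise linear, possibly discontinuous, cost from the class, written as a rational table of at most $m$ bits. It returns an $\varepsilon$-optimal regularity.

A guide may depend on the database in any way. Its size accounts for both the length of the advice and the time needed to use it. A list, with its entries rounded towards zero, gives a guide of size polynomial in its total bit length and in $m$, at a slightly larger tolerance.

**Theorem 6:** *There are positive constants $c,c_1,\varepsilon_0$ with the following property. Fix a language in NP and a rational $\varepsilon\in(0,\varepsilon_0]$, and let $m$ be sufficiently large. Let $\ell\le c\log m/\sqrt\varepsilon$ for the class $\mathcal F_{\rm ccv}$, or $\ell\le c\log^2m/\varepsilon$ for $\mathcal F_{\rm all}$. Then there is a rational database, with $m$ variables and collinearity at most $m$, such that any guide of size $S$ yields a circuit of size $(S+m)^{c_1}$ that decides the language on inputs of $\ell$ bits.*

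**Corollary 7:** *Fix a sufficiently small rational $\varepsilon>0$, and consider databases with collinearity at most $m$.*

*(a) Suppose that some language in NP requires circuits of size $2^{\Omega(\ell)}$ at all large input lengths $\ell$. Then in the worst case guides have size $m^{\Omega(1/\sqrt\varepsilon)}$ for $\mathcal F_{\rm ccv}$ and $m^{\Omega(\log m/\varepsilon)}$ for $\mathcal F_{\rm all}$. The constants, and the required smallness of $\varepsilon$, depend on the language.*

*(b) If guides of polynomial size always exist for $\mathcal F_{\rm all}$, then every language in NP has circuits of size $2^{O(\sqrt\ell)}$.*

## 4. Discussion

Individual search and social learning rank the classes of costs differently. A convex DM can find her own optimum, but convex DMs disagree at each of about $\log m$ scales of coefficient size. A concave DM faces a hard search, but concave DMs agree that small coefficients should be merged. This confines their disagreement to about $\log(\kappa/\varepsilon)$ scales.

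For concave costs and bounded collinearity, the results thus support both parts of Eilat's account. By Proposition 5, no efficient individual can always avoid surprises, unless P = NP. By Theorem 1, a bounded number of announcements removes every surprise larger than $\varepsilon$ for the entire population. In this range, persistent fact-free learning reflects the difficulty of discovering the right regularities, since few of them need to be communicated.

Theorem 4 shows two ways in which this conclusion fails. The first is severe collinearity. The second is the loss of concavity: when $\kappa=m$, a general non-decreasing cost can distinguish among more than polynomially many regularities.

The expert need not be omniscient for Theorem 1 to be useful. Its proof applies to any set of regularities of length at most $B$, such as those discovered so far, and every non-zero entry is then a modification of a member of that set.

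The results have limits. The lower bounds concern the worst case, and their costs are designed for the purpose. The bound of Theorem 1 is large when $\varepsilon$ is small. We have not determined the order of the list length outside the range of Theorem 4. Finally, all our DMs wish to explain the same variable $Y$.

## Appendix A - Proofs

**Remark A.1:** The function $R^2$ is concave, is at most 1, and vanishes at 0. Hence
$$R^2(\theta b)\ge\theta R^2(b)\ge R^2(b)-(1-\theta)\qquad\text{for }\theta\in[0,1]. \tag{1}$$
Each upper bound uses a parameter $\eta$ proportional to $\varepsilon$, and the accuracy *levels* $\eta,2\eta,\dots$. Every list contains the zero vector, which takes care of regularities with accuracy below $\eta$. Any other regularity is assigned to the highest level that it reaches. Treating the levels separately loses at most $\eta$ in accuracy and multiplies the length of the list by at most $1/\eta$.

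### Proof of Theorem 1

The first lemma is a version, for relative error, of the classical estimate of the metric entropy of convex functions (Bronshtein 1976). We need the entropy to be linear in $\log D$.

**Lemma A.2 (Counting):** *Let $D\ge2$, $v>0$ and $0<\eta\le1$. Consider the convex piecewise linear functions $f$ on $[0,1]$ for which $f(0)$ and all slopes lie in $[v,vD]$. They can be partitioned into $D^{O(1/\sqrt\eta)}$ classes such that $f\le(1+\eta)g$ whenever $f$ and $g$ are in the same class. The same holds for concave functions.*

*Proof.* Assume $v=1$. Put $\delta=\sqrt{\eta/10}$ and $q=1+\delta$.

Let $x$ run from 0 to 1, pausing at each kink while the slope $s$ passes between its two one-sided values. The point $(f(x),s)$ traces a continuous curve in $[1,2D]\times[1,D]$ that is monotone in each coordinate.

Cover this rectangle by closed cells $[y,qy]\times[t,qt]$, where $y$ and $t$ are powers of $q$. The curve passes through a chain of $P=O(\log D/\delta)$ cells $(y_i,t_i)$. Consecutive cells differ by one step in one coordinate; at a corner we insert an intermediate cell. Let $[x_i,x_{i+1}]$ be the interval, possibly a single point, that corresponds to cell $i$. Define
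$$\lambda_i=y_i/t_i,\qquad w_i(x)=x-\frac{f(x)-y_i}{t_i},\qquad w_i=w_i(x_i).$$
On $[x_i,x_{i+1}]$ the slopes lie in $[t_i,qt_i]$ and $f$ grows by at most $\delta y_i$. Therefore
$$x_{i+1}-x_i\le\delta\lambda_i,\qquad 0\le x_i-w_i\le\delta\lambda_i,\qquad |w_i(x)-w_i|\le\delta^2\lambda_i\ \text{ on }[x_i,x_{i+1}]. \tag{2}$$
The class of $f$ is determined by its chain of cells and by the integers $\lfloor w_i/(\delta^2\lambda_i)\rfloor$.

*Number of classes.* There are $2^{O(\log D/\delta)}$ chains. Since $x_1=0$, the first integer has $O(1/\delta)$ possible values.

If the step to cell $i+1$ changes $y$, then $w_{i+1}=w_i(x_{i+1})+\delta\lambda_i$. If it changes $t$, then $|w_{i+1}-w_i(x_{i+1})|\le\delta^2\lambda_i$. Given the chain and the $i$th integer, (2) therefore confines $w_{i+1}$ to an interval of length $5\delta^2\lambda_i\le10\delta^2\lambda_{i+1}$. So the next integer has at most 11 possible values, and the total is $2^{O(\log D/\delta)}$.

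*Comparison within a class.* Let $f$ and $g$ be in the same class, and use primes for the data of $g$. Take $x\in[x_i,x_{i+1}]$. The function $g$ has a supporting line $h$ at $x_i'$ with slope in $[t_i,qt_i]$. We have $|w_i-w_i'|\le\delta^2\lambda_i$, so (2) gives $|x-x_i'|\le3\delta\lambda_i$. It follows that
$$|f(x)-y_i-t_i(x-w_i)|\le\delta^2y_i,\qquad |h(x)-y_i-t_i(x-w_i')|\le3\delta^2y_i .$$
Hence $|f(x)-h(x)|\le5\delta^2y_i\le\eta f(x)/2$.

In the convex case $g(x)\ge h(x)\ge(1-\eta/2)f(x)$. In the concave case $g(x)\le h(x)\le(1+\eta/2)f(x)$. Since $f$ and $g$ can be interchanged, either inequality proves the claim. QED.

Call a non-zero vector *$\gamma$-consolidated* if its smallest non-zero magnitude $\tau$ occurs $n_1$ times and $n_1\tau^2\ge\gamma/2$.

The next lemma combines the idea of Maurey's sparsification (Pisier 1981) with the pairwise moves of pivotal sampling and pipage rounding (Deville and Tillé 1998; Ageev and Sviridenko 2004).

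**Lemma A.3 (Consolidation):** *Let $0<\gamma\le1/100$ and $R^2(b)\ge0$. There is a vector $b^+$, either zero or $\gamma$-consolidated, that $3\sqrt\gamma$-replaces $b$ for $\mathcal F_{\rm ccv}$ and satisfies $\|b^+\|^2\le\|b\|^2+\gamma$.*

*Proof.* Assume $b\ne0$. Let $t_<(s)$ be the sum of the magnitudes below $s$, and $t_\le(s)$ the sum of those that are at most $s$. Put $\tau=\sup\{s>0: s\,t_<(s)\le\gamma\}$. Then $0<\tau<\infty$, and taking one-sided limits gives
$$\tau\,t_<(\tau)\le\gamma\le\tau\,t_\le(\tau).$$

Suppose that coordinates $i$ and $j$ have magnitudes $x,y\in(0,\tau)$. Keep their signs, and consider the segment of magnitudes $(x+\theta,y-\theta)$ in $[0,\tau]^2$. At either endpoint the two magnitudes have the same sum as before and are further apart. So neither endpoint raises any concave cost.

Along the segment, $R^2(\cdot)+2\|\cdot\|^2$ is a quadratic in $\theta$ with leading coefficient $4-\|X_i\pm X_j\|^2\ge0$. Move to an endpoint at which this function is no smaller. At least one of the two magnitudes becomes 0 or $\tau$.

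Repeat until at most one magnitude lies in $(0,\tau)$. The magnitudes that started below $\tau$ still sum to $t_<(\tau)$, and none of them exceeds $\tau$. So the squared length has grown by at most $\gamma$, and the accuracy has fallen by at most $2\gamma$.

The remaining magnitude $x$ satisfies $x^2\le\tau t_<(\tau)\le\gamma$. Set it to zero and call the result $b^+$. This loses at most $2\sqrt{1+2\gamma}\sqrt\gamma+\gamma$, so the total loss is at most $3\sqrt\gamma$.

Exactly $\lfloor t_\le(\tau)/\tau\rfloor$ magnitudes of $b^+$ equal $\tau$. If this number is positive, it is at least $t_\le(\tau)/(2\tau)\ge\gamma/(2\tau^2)$, as required. If it is zero, then $\tau^2>\tau t_\le(\tau)\ge\gamma$, so every non-zero magnitude has square greater than $\gamma$. QED.

We now prove the theorem. Put
$$\eta=\varepsilon/6,\qquad\gamma=\eta^2,\qquad E=4B^2/\gamma .$$
Apply Lemma A.3 to every $b$ with $\|b\|\le B$ and $R^2(b)\ge0$. Fix a level, and let $G$ be the set of vectors $b^+$ assigned to it. We may assume that $G$ is not empty.

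For $c\in G$, let $\tau$ be its smallest non-zero magnitude, $n_1$ the multiplicity of $\tau$, and $N$ the number of non-zero coefficients. Since $\|c\|^2\le2B^2$,
$$\frac{\gamma}{2\tau^2}\le n_1\le N\le\frac{2B^2}{\tau^2},\qquad\|c\|_1\le\frac{2B^2}{\tau}. \tag{3}$$
Choose $c^0\in G$ whose value $\tau_0$ exceeds half the supremum of $\tau$ over $G$, and put $c^0$ on the list.

*Part I: vectors with $\tau\le\tau_0/E$.* By (3), $n_1\tau\ge\gamma/(2\tau)\ge\|c^0\|_1$, and $c^0$ has at most $n_1$ non-zero coefficients. Pad these with zeros to a total of $n_1$. For concave $\varphi$, Jensen's inequality gives
$$\Theta_\varphi(c^0)\le n_1\varphi(\|c^0\|_1/n_1)\le n_1\varphi(\tau)\le\Theta_\varphi(c).$$
So the single entry $c^0$ serves all these vectors.

*Part II: vectors with $\tau_0/E<\tau\le2\tau_0$.* Put
$$x_0=\frac{\gamma}{8\tau_0^2},\qquad x_1=4E^3x_0,\qquad s=\frac{2E\tau_0}{\eta}.$$
By (3), $x_0\le n_1\le N\le x_1$.

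Let $T_c(j)$ be the sum of the $j$ smallest non-zero magnitudes of $c$. Define a convex piecewise linear function $\bar T_c$ with $\bar T_c(0)=0$ as follows. For $j\le N$, its slope on $(j-1,j)$ is the smaller of $s$ and the $j$th smallest non-zero magnitude. Beyond $N$ its slope is $s$.

The two functions agree at integers up to $n_1$. At the remaining integers up to $N$ they differ by at most $\|c\|^2/s\le\eta\gamma/(4\tau_0)\le\eta n_1\tau$. Thus
$$\bar T_c(j)\le T_c(j)\le(1+\eta)\bar T_c(j)\qquad(0\le j\le N). \tag{4}$$

Restrict $\bar T_c$ to $[x_0,x_1]$ and map this interval affinely onto $[0,1]$. The initial value and all slopes then lie in $[x_0\tau_0/E,\ x_1s]$. So Lemma A.2 applies with $D=8E^5/\eta$. The inequality it gives within a class extends to $[0,x_0]$, where all the functions are linear and vanish at 0.

In each class choose a vector $c^*$ with the fewest non-zero coefficients, say $N^*$. Put $c^*/(1+\eta)^2$ on the list. For any $c$ in the class and $0\le k\le N^*$, Lemma A.2 and (4) give
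$$T_{c^*}(N^*-k)\le(1+\eta)^2\,T_c(N^*-k)\le(1+\eta)^2\,T_c(N-k).$$
Here $T_c(N-k)$ is the sum of all but the $k$ largest magnitudes of $c$. For $k>N^*$ the corresponding sum for $c^*$ is zero. By Fact B.1(ii), the entry is no more costly than $c$ under any concave $\varphi$.

We lose $3\eta$ in consolidation, $\eta$ in passing to levels, and $2\eta$ in shrinking, by (1). The total is $\varepsilon$. Since $D$ is polynomial in $B/\varepsilon$, the list has the stated length. QED.

### Proof of Proposition 2

Put $\eta=\varepsilon/7$. In each $b$ with $\|b\|\le B$ and $R^2(b)\ge0$, delete the coefficients of magnitude at most $\eta/m$. This moves $\Pi b$ by at most $\eta$ and loses at most $3\eta$ in accuracy. Fix a level of the resulting vectors.

Let $s_i=(\eta/m)(1+\eta)^i$, and let $J$ be the least index with $s_J\ge B$. Then $J\ge\log m+2$ and $J=O(\log(mB/\varepsilon)/\varepsilon)$. Write $N_s(b)$ for the number of magnitudes above $s$, and put $W=\lceil B^2/\eta\rceil$.

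Partition the non-negative integers as follows. Those below $2W$ are singletons. For $a\ge1$, the range $[2^aW,2^{a+1}W)$ is split into $W$ intervals of length $2^a$. If $p$ and $p'$ are in the same part, then
$$p-\lfloor p/W\rfloor\le p'. \tag{5}$$
The number of parts that meet $\{0,\dots,m\}$ is $I\le\min(m+1,WJ)$.

Classify $b$ by the parts that contain $N_{s_0}(b),\dots,N_{s_{J-1}}(b)$. This sequence is monotone, so the number of classes is at most
$$\binom{I+J}{J}\le\big(e(1+I/J)\big)^J .$$
Its logarithm is $O(J\log\min(m,W))=O(\log m\,\log(B/\varepsilon)/\varepsilon)$.

Choose a vector $c$ in each class. Sort its coordinates by decreasing magnitude and split them into runs of $W$, padding the last run with zeros. From each run, independently, delete one uniformly chosen coefficient. Call the result $c'$.

The mean of $c'$ is $(1-1/W)c$, and the total variance of $\Pi c'$ is at most $\|c\|^2/W\le\eta$. By (1), some outcome has $R^2(c')\ge R^2(c)-2\eta$. Put $c''=c'/(1+\eta)$ on the list for this outcome.

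At least $\lfloor N_s(c)/W\rfloor$ of the magnitudes above $s$ were deleted. So (5) gives $N_{s_i}(c')\le N_{s_i}(b)$ for every $b$ in the class and every $i\ge0$; both sides vanish for $i\ge J$.

Given $s\ge0$, take the least $i$ with $s\le s_i$. Since $c'$ has no magnitude in $(0,s_0]$,
$$N_s(c'')\le N_{s_i}(c')\le N_{s_i}(b)\le N_s(b).$$
Fact B.1(iii) now applies. The total loss is at most $3\eta+\eta+2\eta+\eta=\varepsilon$. QED.

### Proof of Proposition 3

Put $\eta=\varepsilon/3$ and fix a level $r$. Let $b^0$ minimize $\|b\|_\infty$ subject to $R^2(b)\ge r$, and put $h=\|b^0\|_\infty>0$. Put $b^0$ on the list.

Let $H_k(b)$ be the sum of the $k$ largest magnitudes. If $\|b\|_\infty\ge mh$, then $H_k(b^0)\le H_k(b)$ for all $k$, so $b^0$ serves $b$ by Fact B.1(i).

For any other $b$ at this level, raise every magnitude below $\eta h/m$ to that value. Since $H_k(b)\ge h$ for $k\ge1$, this multiplies each such $H_k$ by at most $1+\eta$. Interpolate the new sums linearly on $[1,m]$ and map this interval affinely onto $[0,1]$. The result is concave, and its initial value and slopes lie in $[\eta h/2,\ m^2h]$.

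Apply Lemma A.2 with $D=2m^2/\eta$. For $b$ and $c$ in the same class, $H_k(c)\le(1+\eta)^2H_k(b)$ for all $k$. By Fact B.1(i) and (1), it suffices to list $c/(1+\eta)^2$ for one $c$ in each class. QED.

### Proof of Theorem 4

The upper bounds follow from the preceding results with $B=2\kappa$. For each lower bound we construct many *types* of DM and show that one regularity can be $\varepsilon$-optimal for only a few of them.

We use two conventions. As in AGPS and Eilat, data are centered by appending the negative of every observation. This changes neither accuracy nor collinearity. A database with too few variables is padded with variables orthogonal to everything else, whose coefficients can only hurt.

We also use the standard fact that at most $2^{k/2}$ binary strings of length $k$ differ from a given string in at most $k/10$ places. The constant $c_0$ is taken large enough for all the inequalities between parameters below.

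#### Part I: Convex costs

Put
$$Q=\lfloor1/(60\sqrt\varepsilon)\rfloor,\qquad K=\lfloor\tfrac18\log m\rfloor,\qquad k=KQ,\qquad\Omega=16^{K-1}.$$
Let $\Pi$ be the identity matrix. For each $0\le h<K$ and each even $\nu\in(2Q,4Q]$, let $16^{K-1-h}$ coordinates of $Y$ equal $2\cdot4^h\nu$. This uses at most $Q16^K\le m$ coordinates. Before rescaling, the accuracy is $1-\|Y-b\|^2/\|Y\|^2$, and $\|Y\|^2\le64Q^2k\Omega$.

A type $u\in\{0,1\}^k$ has one bit for each pair $(h,\nu)$. On the coordinates of that pair, let $b^u$ equal $4^h(\nu+u_{h\nu})$. Then $Y-b^u$ equals $4^h(\nu-u_{h\nu})$ there.

Both quantities increase with $(h,\nu)$ in lexicographic order. So there is a continuous increasing $g$ with $g(0)=0$ and $g(b^u_j)=Y_j-b^u_j$ for all $j$. Give type $u$ the convex cost $\varphi(t)=\int_0^{|t|}g$ and the budget $\Theta_\varphi(b^u)$.

If $b$ is affordable, convexity gives $\langle Y-b^u,b-b^u\rangle\le0$. Hence
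$$\|Y-b\|^2\ge\|Y-b^u\|^2+\|b-b^u\|^2 .$$
An $\varepsilon$-optimal $b$ therefore has $\|b-b^u\|^2\le\varepsilon\|Y\|^2$.

Now $\|b^u-b^{u'}\|^2$ is $\Omega$ times the number of places in which $u$ and $u'$ differ. So two types served by the same $b$ differ in at most $256\varepsilon Q^2k\le k/10$ places. The list needs at least $2^{k/2}$ entries, which proves the first bound.

#### Part II: From affine spaces to databases

**Lemma A.4:** *Let $\mathcal A\subset\mathbb R^p$ be a non-empty affine subspace at distance at least $\lambda>0$ from the origin. Let $\rho\ge\lambda$ and $\varepsilon\le1/100$. There is a database with $2p$ variables of equal length and collinearity at most $2\rho/(\lambda\varepsilon)$ such that:*

*(a) If $a\in\mathcal A$ and $\|a\|\le\rho$, then the regularity $(a,a)$ has accuracy at least $\frac34-\varepsilon$.*

*(b) If $R^2(b)\ge\frac34-2\varepsilon$, then there are $a\in\mathcal A$ and $e$ with $\|e\|\le\lambda$, depending only on $b$, such that $2\Theta_\varphi((1-4\varepsilon)a+e)\le\Theta_\varphi(b)$ for every $\varphi$.*

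*Proof.* Let $P$ be the orthogonal projection onto the span of $\{(a,a):a\in\mathcal A\}$. Let $\sigma$ be the linear functional that equals 1 on these points and satisfies $\sigma=\sigma\circ P$. Its norm is at most $1/\lambda$. Take one observation for each square in
$$\|Y-\Pi b\|^2=\Big(1-\frac{\sigma(b)}2\Big)^2+\frac{\|b-Pb\|^2}{\lambda^2}+\frac{\varepsilon^2\|b\|^2}{\rho^2}+\sum_{j\le p}d_j(b_j-b_{j+p})^2,$$
so that $\|Y\|=1$. Without the last sum, columns $j$ and $j+p$ have the same length, which is less than $2/\lambda$. Choose $d_j\ge0$ to make every length $2/\lambda$. Since $\|\Pi b\|\ge\varepsilon\|b\|/\rho$, the bound on collinearity follows.

In (a), the displayed sum is at most $\frac14+2\varepsilon^2$.

In (b), it is at most $\frac14+2\varepsilon$, so $\sigma(b)\ge1-4\varepsilon$ and $\|b-Pb\|\le\lambda$. Write $Pb=\sigma(b)(a,a)$ with $a\in\mathcal A$. Multiply $b$ by $(1-4\varepsilon)/\sigma(b)\le1$. From each pair $j,j+p$, keep the coefficient of smaller magnitude. The result has the form $(1-4\varepsilon)a+e$ with $\|e\|\le\lambda$, and it costs at most half as much as $b$. QED.

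Below we specify a *target cost* $C_u$ on $\mathbb R^p$, and type $u$ has the budget $2C_u$. Suppose that some $a\in\mathcal A$ with $\|a\|\le\rho$ costs $C_u$. Then every $\varepsilon$-optimal regularity for $u$ yields a vector
$$c=(1-4\varepsilon)a'+e,\qquad a'\in\mathcal A,\quad\|e\|\le\lambda,\quad\Theta_{\varphi_u}(c)\le C_u, \tag{6}$$
where $a'$ and $e$ do not depend on $u$.

A *system* is a set of linear equations, each with at most three unknowns, coefficients $\pm1$ and an integer constant. If every coordinate of a real solution is at distance less than $1/3$ from that of a 0-1 vector, then the 0-1 vector is also a solution.

#### Part III: Concave costs

Choose a rational $\delta\in[50\sqrt\varepsilon,100\sqrt\varepsilon]$, so that $\delta\le1$. Put $q=1+\delta$ and $k=\lfloor\ln\kappa/(16\delta)\rfloor$. Then $q^{4k}\le\kappa^{1/4}$.

For later use we allow any solvable system with $V$ unknowns, where $k\le V\le\min(\sqrt\kappa,m/8)$. The unknowns $x_0,\dots,x_{k-1}$ are called *selectors*.

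*The affine space.* Each selector $x_i$ contributes four coordinates to a vector $a(x)$:
$$(1-x_i)q^{4i+1},\qquad(1-x_i)q^{4i+4},\qquad x_iq^{4i+3},\qquad x_iq^{4i+2}.$$
Every other unknown contributes four coordinates of the same form, with each power replaced by $2q^{4k}$. Let $\mathcal A$ consist of the vectors $a(x)$ for real solutions $x$.

Apply Lemma A.4 with $\lambda=\varepsilon/4$ and $\rho=4Vq^{4k}$, which bounds $\|a(x)\|$ for every 0-1 vector $x$. The database has $8V\le m$ variables and collinearity at most $32V\kappa^{1/4}/\varepsilon^2\le\kappa$.

*The costs.* For $u\in\{0,1\}^k$, let $\psi_u$ interpolate the points $(q^j,j)$, $0\le j\le4k$, linearly, omitting the points with $j=4i+1+2u_i$. Extend it with slope $1/\delta$ on $(0,1]$ and as a constant beyond $q^{4k}$. It is concave and non-decreasing, and it has two further properties.

- At an omitted point, $\psi_u(q^j)=j-\delta/(2+\delta)$.
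- We have $t\psi_u'(t)\le4/\delta$, and hence $\psi_u((1-5\varepsilon)t)\ge\psi_u(t)-40\varepsilon/\delta$.

Put $\varphi_u(t)=F+\psi_u(|t|)$ for $t\ne0$, where $F>8Vk+(2V+1)/\delta$ is a fixed charge.

Both values of selector $i$ give a pair of non-zero coordinates whose exponents sum to $8i+5$. Only the value $u_i$ uses an omitted point. The values of the other unknowns do not affect the cost. So there is a number $C_u$ such that, for every 0-1 vector $\beta$,
$$\Theta_{\varphi_u}(a(\beta))=C_u+\frac{\delta}{2+\delta}\,\#\{i<k:\beta_i\ne u_i\}. \tag{7}$$
By the choice of $F$, any vector with more than $2V$ non-zero coordinates costs more than $C_u$.

**Claim A.5:** *Suppose that (6) holds with $a'=a(x)$, and let $\beta$ be the 0-1 vector nearest to $x$. Then $\beta$ solves the system, and its selectors differ from $u$ in at most $k/10$ places.*

*Proof.* For each unknown, the two coordinates that are non-zero in $a(\beta)$ have magnitude at least $1/2$ in $a(x)$. They are therefore non-zero in $c$. This accounts for $2V$ coordinates, so all other coordinates of $c$ vanish.

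It follows that $(1-4\varepsilon)|x_i-\beta_i|\le\varepsilon/4$, and so $|x_i-\beta_i|\le\varepsilon/2$ for every unknown. Thus $\beta$ solves the system, and $c_j\ge(1-5\varepsilon)a_j(\beta)$ for all $j$.

Shrinking $a(\beta)$ by the factor $1-5\varepsilon$ saves at most $80\varepsilon k/\delta$ on the selectors. It saves nothing on the other unknowns. By (7), the number of disagreements is at most $240\varepsilon k/\delta^2\le k/10$. QED.

Now take the system with $V=k$ and no equations. Every type attains her target cost at $a(u)$. By Claim A.5, one regularity serves at most $2^{k/2}$ types. So $L_{\rm ccv}\ge2^{k/2}$, which proves the second bound.

#### Part IV: Non-decreasing costs

Put
$$Q=15\Big\lfloor\frac1{15000\,\varepsilon}\Big\rfloor,\qquad M=\lfloor\min(m,\kappa)^{1/10}\rfloor,\qquad K=\lfloor\tfrac18\log\max(m,\kappa)\rfloor,\qquad k=\frac{KQ}{15}.$$
We show that $L_{\rm all}\ge M^{k/2}$, which is the third bound.

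*The costs.* For $h\ge0$, *block* $h$ is the range of magnitudes $(4^hQ,4^{h+1}Q]$. On it let
$$\varphi(t)=16^h\big(\nu^2+\pi_h(\nu)\big),\qquad\nu=\lceil|t|/4^h\rceil,$$
where the *surcharges* $\pi_h(\nu)\in[0,1]$ are specified below. For $0<|t|\le Q$ let $\varphi(t)=Q^2$.

Each block $h<K$ has *stations* $z=2Q,2Q+5,\dots,3Q-5$. A surcharge may be non-zero only at $\nu=z+4$, and we call that value the surcharge of station $z$. The function $\varphi$ is non-decreasing and is discontinuous at 0.

When working at a station of block $h$, we measure coefficients in units of $4^h$ and costs in units of $16^h$. The *triple* of an unknown $x$ at station $z$ is
$$v(x)=(z+x,\ \ z+3-2x,\ \ z+3+x).$$
Put $\zeta=z+2$ and $A_z=3\zeta^2+6$. The coordinates of $v(x)$ sum to $3\zeta$, and their squares sum to $A_z+6x(x-1)$. So $v(0)$ costs $A_z$, and $v(1)$ costs $A_z$ plus the surcharge of the station.

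**Claim A.6:** *Let $t=(1-4\varepsilon)v(x)+e$, where $|e_i|\le1/100$. If $t$ costs less than $A_z+1$, then $|x-\beta|<1/10$ for some $\beta\in\{0,1\}$, and $t$ costs the same as $v(\beta)$.*

*Proof.* Let $\nu_i$ be the right endpoint of the step of $\varphi$ that contains $|t_i|$, with $\nu_i=0$ if $t_i=0$. Put $S=\sum\nu_i$. Since $\varepsilon Q\le10^{-3}$, we have $S\ge\sum t_i\ge3\zeta-0.066$. The cost is at least
$$\sum\nu_i^2=3\zeta^2+2\zeta(S-3\zeta)+\sum(\nu_i-\zeta)^2 .$$
By assumption it is less than $3\zeta^2+7$. So $\sum(\nu_i-\zeta)^2<7+0.4Q<Q^2$. Hence each $\nu_i$ lies in $(Q,4Q)$ and is an integer.

Integrality gives $S\ge3\zeta$, and the displayed identity then forces $S=3\zeta$. Consequently $0\le\nu_i-t_i\le0.066$. Also
$$|v_i(x)-t_i|=\frac{|4\varepsilon t_i-e_i|}{1-4\varepsilon}\le0.03 .$$
So $|v_i(x)-\nu_i|<1/10$ for each $i$.

Put $\beta=\nu_1-z$. Then $|x-\beta|<1/10$. The integer vectors $\nu$ and $v(\beta)$ differ by less than 1 in each coordinate, so they are equal. Finally, $6\beta(\beta-1)<1$ forces $\beta\in\{0,1\}$. QED.

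*Dials.* A *dial* is the system
$$w_0=0,\qquad w_M=1,\qquad w_j=w_{j-1}+x_j\quad(1\le j\le M).$$
In a 0-1 solution exactly one $x_j$ equals 1, and we call this $j$ the *position*. The *reading* of a real solution is the first index of a largest $x_j$.

Group the stations of each block into threes. This gives $k$ *locations*. A dial at a location contributes the following triples:

- at the first station, one triple for each of its unknowns;
- at the second station, $j$ triples for each $x_j$;
- at the third station, $(M-j)^2$ triples for each $x_j$.

There are at most $2M^3$ triples in all.

A type assigns a number $u\in\{1,\dots,M\}$ to each location. With $\pi=1/(2M^2)$, her surcharges at its three stations are $0$, $2(M-u)\pi$ and $\pi$. Position $j$ then pays the total surcharge
$$\pi\big(2(M-u)j+(M-j)^2\big)=\pi(M^2-u^2)+\pi(j-u)^2 .$$
Call the cost of position $u$ the *ideal cost* of the dial. It is at most $55M^3Q^2$, and it includes a surcharge of at most $1/2$.

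In a vector of the form (6), call a dial *damaged* if one of its coordinates has an error above $1/100$ of a unit. By Claim A.6, every triple of an undamaged dial costs at least its $A_z$. If one of them costs at least $A_z+1$, the dial exceeds its ideal cost by at least $1/2$. Otherwise its unknowns round to a 0-1 solution, and it costs exactly as much as that position. We conclude:

($*$) An undamaged dial costs at least its ideal cost. It costs at least $\pi$ more unless its unknowns round to position $u$.

In both cases below, $\mathcal A$ is the set of vectors given by real solutions of all the dials. The target cost is the sum of their ideal costs, and the type attains it by setting every dial to her own position.

*Case $\kappa\ge m$.* Place one dial at each location. Apply Lemma A.4 with $\lambda=1/100$ and $\rho=3Q4^K\lceil\sqrt m\rceil$. There are at most $12M^3k\le m/2$ variables. The collinearity is $O(Q\kappa^{3/4}/\varepsilon)$, which is at most $\kappa$.

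No dial in (6) is damaged. By ($*$), every reading agrees with the type. So one regularity serves only one type, and $L_{\rm all}\ge M^k$.

*Case $\kappa<m$.* At each location of block $h$, place $16^{K-1-h}$ dials with separate unknowns. Give each the *weight* $16^h$, its unit of cost. Every location then has total weight $\Omega=16^{K-1}$.

Apply Lemma A.4 with
$$\lambda=\frac{\sqrt{k\Omega}}{10^4M^3Q},\qquad\rho=8QM^{3/2}\sqrt{k\Omega}.$$
The number $\rho$ bounds the length of every vector given by 0-1 solutions, since each of its coordinates is at most $3Q$ units. There are at most $12M^3Q16^K\le m$ variables. The collinearity is $O(Q^2M^{9/2}/\varepsilon)$, which is at most $\kappa$.

In (6), the damaged dials have total weight at most $10^4\lambda^2$. Each saves at most $55M^3Q^2$ per unit of weight. By ($*$), the undamaged dials with a wrong reading have total weight at most $110M^5Q^2\cdot10^4\lambda^2$. Together these two groups weigh less than $k\Omega/20$.

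Take the most frequent reading at each location, breaking ties by index. If it is wrong, then at least half the weight of that location has a wrong reading. So it is wrong at no more than $k/10$ locations.

The readings depend only on the regularity. One regularity therefore serves at most $2^kM^{k/10}$ of the $M^k$ types. Since $M\ge6$, we obtain $L_{\rm all}\ge M^{k/2}$. QED.

### Proof of Proposition 5

For some constant $\alpha<1$, it is NP-hard to find an independent set of at least $\alpha$ times the maximum size in a graph of maximum degree 3 (Alimonti and Kann 2000). Take such a graph with $m$ vertices and adjacency matrix $A$.

Let $X_j$ be the incidence vector of the edges at vertex $j$, extended by private observations equal to 1 so that it has nine ones. Let $Y$ equal 1 at one private observation of each vertex and 0 elsewhere. Then
$$\Pi^T\Pi=9I+A,\qquad\Pi^TY=\mathbf 1,\qquad\|Y\|^2=m .$$
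Center the data as before. The collinearity is at most $\sqrt{9/6}<5/4$.

Let $S$ be a set of vertices spanning $e(S)$ edges, and put $Z=A_S/9$. We have $(I+Z)^{-1}=I-Z+Z(I+Z)^{-1}Z$, with $\|(I+Z)^{-1}\|\le3/2$ and $\|Z\mathbf 1\|^2\le6e(S)/81$. So the best accuracy attainable with the variables in $S$ is
$$\frac{\mathbf 1^T(I+Z)^{-1}\mathbf 1}{9m}\le\frac{|S|-e(S)/9}{9m},$$
with equality when $S$ is independent.

Try every integer budget up to $m$. When the budget is the size $C$ of a largest independent set, the support $S$ of an $\varepsilon$-optimal regularity satisfies $|S|-e(S)\ge C-81\varepsilon m$. Remove one endpoint of each edge in $S$. Since $C\ge m/4$, this leaves an independent set of size at least $(1-324\varepsilon)C$. QED.

### Proof of Theorem 6 and Corollary 7

Take $\kappa=m$. We may assume that the language has a word of length $\ell$.

A Boolean circuit can be written as a system whose size is linear in that of the circuit. Negation is $x+\bar x=1$. For 0-1 unknowns, $z=x\wedge y$ holds exactly when there are 0-1 unknowns $r,r',r''$ with
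$$z+r=x,\qquad z+r'=y,\qquad x+r'=r''.$$
A verifier for inputs of length $\ell$ therefore gives a system with $(\log m)^{O(1)}$ unknowns, where the exponent depends on the language. For large $m$ this fits within the bounds of Parts III and IV.

*Concave costs.* By the Gilbert-Varshamov bound, for large $k$ there is a binary linear code of length $k$, dimension $\lfloor k/4\rfloor$ and distance greater than $k/10$. For $\ell\le k/4$, let $u(v)$ be the codeword of the input $v$.

In Part III, use the system which states that the selectors equal $u(v')$ for some $v'$, and that the verifier accepts $v'$ with some witness. If (6) holds for type $u(v)$, then Claim A.5 gives a 0-1 solution whose codeword is within distance $k/10$ of $u(v)$. Hence $v'=v$, and $v$ is in the language.

*Non-decreasing costs.* For $\ell\le k\lfloor\log M\rfloor$, write $v$ as a string $u(v)$ of $k$ dial positions. In the case $\kappa\ge m$ of Part IV, add the system which reads an input from the dials and states that the verifier accepts it with some witness.

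Give each new unknown one triple at a station that has no surcharge for any type, and add its $A_z$ to the target cost. If (6) holds, then by ($*$) and Claim A.6 no dial and no new triple exceeds its share of the target. So all unknowns round to a 0-1 solution with the dials at $u(v)$, and $v$ is in the language.

Replace $\varphi$ by its minimum with a number larger than the budget. This does not change the affordable set, and it makes the table finite.

*The circuit.* In both constructions, if $v$ is in the language, then type $u(v)$ attains her target cost. By Lemma A.4, the regularity returned by a guide therefore has accuracy at least $\frac34-2\varepsilon$ if and only if $v$ is in the language.

The data can be made rational. Write each $d_j$ as a sum of four rational squares, and center by using two copies and two negated copies of each observation, all halved. The tables have polylogarithmic length and are easily computed from $v$. The entries of the database have length polynomial in $m$. Computing the table, applying the guide and testing the accuracy thus takes a circuit of size $(S+m)^{c_1}$.

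For Corollary 7(a), take the largest permitted $\ell$. For (b), given $\ell$, take $m=2^{O(\sqrt\ell)}$ large enough for $\ell$ to be permitted. QED.

## Appendix B - Comparing regularities without knowing the cost

The following comparisons are classical (see Marshall and Olkin 1979). Let $H_k(b)$ be the sum of the $k$ largest magnitudes of $b$, and $U_k(b)$ the sum of the others. Let $N_s(b)$ be the number of magnitudes above $s$.

**Fact B.1:** *The inequality $\Theta_\varphi(c)\le\Theta_\varphi(b)$ holds*

*(i) for all $\varphi\in\mathcal F_{\rm cvx}$, if $H_k(c)\le H_k(b)$ for $0\le k\le m$;*

*(ii) for all $\varphi\in\mathcal F_{\rm ccv}$, if $U_k(c)\le U_k(b)$ for $0\le k\le m$;*

*(iii) for all $\varphi\in\mathcal F_{\rm all}$, if $N_s(c)\le N_s(b)$ for all $s\ge0$.*

*Proof.* Only the values of $\varphi$ at 0 and at the magnitudes of $b$ and $c$ matter. On this finite set, a convex cost is a non-negative combination of functions $\max(t-s,0)$ with $s\ge0$. A concave cost, even one with a jump at 0, is a non-negative combination of functions $\min(t,s)$. Parts (i) and (ii) follow from
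$$\sum_j\max(|b_j|-s,0)=\max_k\,\big(H_k(b)-ks\big),\qquad\sum_j\min(|b_j|,s)=\min_k\,\big(ks+U_k(b)\big).$$
In (iii), the $k$th largest magnitude of $c$ is at most that of $b$, for every $k$. QED.
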